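# Stability and Accuracy of High-Order ARMA Graph Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel autoregressive moving average (ARMA) graph filter is stable when its poles avoid a disk containing the graph spectrum. The variant of Shanks' method with which these filters were first designed ignores this constraint, yet was observed to satisfy it. We ask where the method puts its poles, and whether they belong there. Its possible denominators turn out to be exactly the normalized real polynomials with real part at least $1/2$ on the disk. For Chebyshev fits of an ideal low-pass response, its poles approach one explicit curve, whatever the cut-off, and the limiting convergence factor lies between $\sqrt3/2$ and $7/8$. The same positivity makes the poles asymptotically useless: for responses with jumps, the error equals that of a finite impulse response (FIR) filter of the same order, to leading order. We then solve the stability-constrained design problem to leading order. For a low-pass response with cut-off $\mu\in(-1,1)$, the least squared error at order $K$ is asymptotic to $(1-\mu^2)/(\sqrt2\,\pi K)$, and a closed-form denominator attains it.

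## I. Introduction

Graph filters reshape the spectrum of a signal defined on the nodes of a graph, and they underlie much of graph signal processing and learning [3]. Isufi, Loukas, Simonetto and Leus [1], extending [2], showed that a network can realize a rational frequency response by running first-order recursions in parallel. The construction has since been used in graph neural networks [4]. Its stability condition is restrictive: the graph frequencies fill an interval, but the poles must avoid the whole disk with that interval as diameter.

The coefficients in [1], [2] come from a variant of Shanks' method [5]. The authors report that it consistently gives stable filters, about as selective as FIR filters. They prove neither observation, and they leave analytical stable design open. The later numerical designs [6], [7] are more accurate, but they only ask the denominator not to vanish on the graph frequencies, which does not make the parallel recursion converge. A recent approximation limit [8] concerns real poles only.

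For temporal filters, the stability of least-squares equation-error denominators goes back to Mullis and Roberts [9]; see [10] for bounds on the pole radius. Bare stability is therefore to be expected. That theory gives no margin uniform in the order, and it does not address accuracy on a real interval. To our knowledge, neither question has been studied for ARMA graph filters.

This paper makes two contributions.

*(i) Where the poles go (Section III).* We find the Shanks denominator in closed form, characterize its range, and prove a stability margin that is uniform in the order. For one jump we find the sharp bound $7/8$ on the limiting convergence factor. We also identify a limit curve for the poles that does not depend on the desired response.

*(ii) Where they should go (Section IV).* We compute the asymptotic error for essentially arbitrary stable poles. It follows that Shanks' method gains nothing over FIR filters to leading order. The same holds for every design that enforces stability through the standard positive-real constraint [11]. We then determine the exact optimum for each prescribed convergence factor.

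The limit curve is of the type found by Szegő for sections of power series [12], [13]. The pole density of Section IV is familiar from rational Bernstein inequalities [14] and orthonormal rational bases [15], and our proof uses the associated Hardy-space projections. Prescribed poles have been studied in the uniform norm for the sign function [16] and through rational Fourier–Chebyshev operators [17]. Here all $K$ poles are free within the stability region, and the criterion is the least-squares one of [1].

Section V compares the theory with published coefficients, and Section VI concludes.

**Notation and terminology.** We write $[\lambda^k]f$ for a coefficient of $f$, and $x_K\sim y_K$ if $x_K/y_K\to1$. The constant $C$ is independent of the order and may change between lines. Square roots are principal. Throughout,
$$w(z)=\frac{z}{1+\sqrt{1-z^2}}\quad(|z|\le1),\qquad z_0=\frac{\sqrt3}{2}.$$
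Thus $z=2w/(1+w^2)$, $|w(z)|\le w(|z|)$, and $w(z_0)=1/\sqrt3$.

## II. Preliminaries

**Parallel filters.** Let $\mathbf L$ be a shifted Laplacian with spectrum in $[-1,1]$, such as $\mathbf L_{\rm n}-\mathbf I$. The parallel ARMA$_K$ filter adds a multiple of the input $\mathbf x$ to the outputs of
$$\mathbf y^{(k)}_{t+1}=\psi_k\mathbf L\mathbf y^{(k)}_t+\varphi_k\mathbf x,\qquad k=1,\dots,K.$$
Its response is $p/q$, where $\deg p\le K$ and
$$q(\lambda)=\prod_{k=1}^K(1-\psi_k\lambda)=\sum_{k=0}^Ka_k\lambda^k .$$
The *convergence factor* is $\gamma(q)=\max_k|\psi_k|$. The filter is *stable* if $\gamma(q)<1$ [1, Theorem 2].

**Design problem.** The desired response $H^*$ is real and piecewise $C^1$ on $[-1,1]$, up to the ends of each piece. It has $S\ge1$ jumps, of sizes $J_\ell\neq0$, at points $\mu_\ell=\cos\theta_\ell$ with $0<\theta_\ell<\pi$. The ideal low-pass response is the indicator of $[-1,\mu]$. The problem posed in [1] is to minimize
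$$E_K(q)=\min_{\deg p\le K}\int_{-1}^1\Big|H^*(\lambda)-\frac{p(\lambda)}{q(\lambda)}\Big|^2d\lambda$$
over stable $q$, with complex coefficients allowed. The FIR error is $E_K(1)$. We admit repeated or vanishing $\psi_k$. This changes no infimum, because $E_K$ is continuous in the $\psi_k$.

**Shanks' design.** One first fits to $H^*$ a real polynomial $P_n$ of degree at most $n=K+1$, the value fixed in [1]. We consider *regression*, meaning orthogonal projection in $L^2[-1,1]$, and *Chebyshev interpolation* at the zeros of $T_{n+1}$.

The coefficient equations $qP_n=p$ are overdetermined. We solve them by least squares, as in the classical method; Section V checks this reading against [1]. Thus $q_K$ minimizes
$$\sum_{k>K}\big|[\lambda^k](qP_n)\big|^2\quad\text{subject to}\quad \deg q\le K,\ \ q(0)=1. \tag{1}$$
If $\deg P_n\le K$, we take the exact solution $q_K=1$. The numerator is then chosen to attain $E_K(q_K)$. We write $\gamma_K=\gamma(q_K)$.

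## III. The Poles of Shanks' Design

We first treat a fixed order and then let the order grow.

### A. A closed form

**Theorem 1.** *Let $\deg P_n=K+1$, and expand $\lambda^{K+1}/P_n(\lambda)=\sum_{j\ge0}h_j\lambda^{-j}$ at infinity. The unique solution of (1) has coefficients*
$$a_k=\frac{r_k}{r_0},\qquad r_k=\sum_{j=k}^Kh_jh_{j-k}. \tag{2}$$
*It satisfies $\operatorname{Re}q_K\ge1/2$ on $|\lambda|\le1$, and is therefore stable. Conversely, every real $q$ with $\deg q\le K$, $q(0)=1$ and $\operatorname{Re}q\ge1/2$ on this disk solves (1) for some $P_n$.*

*Proof.* Write $qP_n=\lambda^{K+1}\sum_{j=0}^Ke_j\lambda^j+p$ with $\deg p\le K$. Dividing by $P_n$ and taking polynomial parts gives
$$a_k=\sum_{j=k}^Ke_jh_{j-k}. \tag{3}$$
Since $h_0\ne0$, this is a bijection between the vectors $e$ and $a$. Problem (1) thus minimizes $\sum|e_j|^2$ subject to $\sum e_jh_j=1$. By Cauchy–Schwarz, $e_j=h_j/r_0$, which gives (2). On $|\lambda|=1$,
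$$2\operatorname{Re}q_K(\lambda)-1=\frac1{r_0}\Big|\sum_{j=0}^Kh_j\lambda^j\Big|^2\ge0,$$
and the minimum principle extends the inequality to the disk.

For the converse, the Fejér–Riesz theorem writes $2\operatorname{Re}q-1=|\sum_{j\le K} h_j\lambda^j|^2$ on the circle, with real $h_j$ and $h_0\ne0$. Choose $z^nP_n(1/z)$ to agree with $1/\sum h_jz^j$ through order $K$. ∎

The example $q=1+\lambda^K/2$ has $\gamma(q)=2^{-1/K}$, so arbitrary polynomials $P_n$ allow no uniform margin. A margin must come from the way $P_n$ is fitted.

### B. High orders

The function $F_n(z)=w(z)^nP_n(1/z)$ is analytic in $|z|<1$. We say that a sequence of fits has *profile* $F$ if real multiples of the $F_n$ converge locally uniformly in this disk to $F\not\equiv0$. Define the oval
$$\Gamma=\Big\{\lambda:\ |\lambda|\ge\frac2{\sqrt3},\ \ |\lambda^2w(1/\lambda)|=\frac4{3\sqrt3}\Big\}.$$
Its points nearest the origin are $\pm2/\sqrt3$, and it crosses the imaginary axis near $\pm1.67\,\mathrm i$.

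**Theorem 2.** *Let $K\to\infty$ through orders of one parity along which the fits have profile $F$. Let $s$ be the number of zeros of $F$ in $|z|\le z_0$, counted with multiplicity.*

*(i) For every $s$, $\limsup\gamma_K<1$.*

*(ii) If $s=0$, put $t=(-1)^KF(z_0)/F(-z_0)$. Then, locally uniformly in $|\lambda|<2/\sqrt3$,*
$$q_K(\lambda)\to\frac{1+\beta\lambda}{1-\frac34\lambda^2},\qquad \beta=\frac{\sqrt3}2\,\frac{1-t^2}{1+t^2+2t/7}. \tag{4}$$
*The normalized counting measures of the poles converge to the equilibrium measure of $\Gamma$, and $\gamma_K\to\max\{\sqrt3/2,|\beta|\}$.*

*(iii) If $s=1$ and the zero is $\xi$, then $q_K\to1/(1-\xi\lambda)$ in the same sense, and $\limsup\gamma_K\le\sqrt3/2$.*

(Proved in the appendix.)

In case (ii), the desired response affects the limiting denominator only through the number $\beta$. Moreover,
$$7(1+t^2)+2t=4(1+t)^2+3(1-t)^2\ge4\sqrt3\,|1-t^2|,$$
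so
$$|\beta|\le7/8,\qquad\text{with equality at }t=-7\pm4\sqrt3. \tag{5}$$
The usual fits have profiles along subsequences, which gives the following.

**Theorem 3.** *(i) For regression, $\sup_K\gamma_K<1$.*

*(ii) For regression with one jump, $\limsup\gamma_K\le7/8$. Equality holds whenever $\theta_1/\pi$ is irrational.*

*(iii) For Chebyshev interpolation of the ideal low-pass response, Theorem 2(ii) applies for every cut-off $\mu$, with*
$$\beta=-\frac{21\mu}{16+9\mu^2}\quad(K\text{ even}),\qquad \beta=-\frac{7\mu}{4+4\mu^2}\quad(K\text{ odd}).$$
*In particular, $\gamma_K\to\sqrt3/2$ whenever $|\mu|\le\sqrt3/2$.*

(Proved in the appendix.)

*Remark 1.* In [2] the numerator has degree $K-1$, so the sum in (1) starts at $k=K$. Theorem 2(ii) then holds with $\beta=0$. The appendix proves this variant too.

## IV. The Accuracy of Stable Filters

### A. The error for given poles

For any stable denominator of order $K$, put $\alpha_k=w(\psi_k)$ and
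$$D_K(\theta)=\frac1K\sum_{k=1}^K\frac{1-|\alpha_k|^2}{|e^{\mathrm i\theta}-\alpha_k|^2}=\frac1K\sum_{k=1}^K\operatorname{Re}\frac{e^{\mathrm i\theta}+\alpha_k}{e^{\mathrm i\theta}-\alpha_k}.$$
This density measures the resolution of the filter at the frequency $\cos\theta$. For an FIR filter it equals one.

**Theorem 4.** *Along any sequence of stable denominators $q_K$ with $K\to\infty$ and $\liminf D_K(\theta_1)>0$,*
$$E_K(q_K)\sim\frac1{2\pi K}\sum_{\ell=1}^SJ_\ell^2\sin\theta_\ell\Big(\frac1{D_K(\theta_\ell)}+\frac1{D_K(-\theta_\ell)}\Big). \tag{6}$$

(Proved in the appendix.)

We can now see what the positivity in Theorem 1 costs.

**Theorem 5.** *If denominators $q_K$ of order $K$ satisfy $\operatorname{Re}q_K>0$ on $|\lambda|\le1$, then*
$$E_K(q_K)\sim E_K(1)\sim\frac1{\pi K}\sum_\ell J_\ell^2\sqrt{1-\mu_\ell^2}.$$
*This applies to Shanks' design, however the fits $P_{K+1}$ are chosen.*

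*Proof.* We have $\log q_K=-\sum_{j\ge1}\big(\sum_k\psi_k^j\big)\lambda^j/j$, and $|\operatorname{Im}\log q_K|<\pi/2$ on the unit circle. Taking Fourier coefficients of the imaginary part gives $|\sum_k\psi_k^j|\le\pi j$.

Hence $K^{-1}\sum_k\Phi(\psi_k)\to\Phi(0)$ for every polynomial $\Phi$. By uniform approximation, the same holds for every $\Phi$ that is analytic in the disk and continuous on its closure. The function $(e^{\mathrm i\theta}+w)/(e^{\mathrm i\theta}-w)$ qualifies when $e^{\mathrm i\theta}\ne\pm1$, because the only unimodular values of $w$ are $\pm1$. Thus $D_K(\pm\theta_\ell)\to1$, and (6) applies. ∎

### B. Optimal stable design

For $0<\gamma\le1$, define
$$E_K^*(\gamma)=\inf_{\gamma(q)<\gamma}E_K(q),\qquad G(\psi,\mu)=\operatorname{Re}\frac{\sqrt{1-\psi^2}}{1-\mu\psi}.$$
The parallel design problem of [1] is the case $\gamma=1$.

**Theorem 6.** *We have*
$$\lim_{K\to\infty}KE_K^*(\gamma)=\min_\nu\ \frac1\pi\sum_{\ell=1}^S\frac{J_\ell^2\sqrt{1-\mu_\ell^2}}{\int G(\psi,\mu_\ell)\,d\nu(\psi)}, \tag{7}$$
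*where $\nu$ ranges over probability measures on $|\psi|\le\gamma$. For the ideal low-pass response,*
$$E_K^*(1)\sim\frac{1-\mu^2}{\sqrt2\,\pi K}. \tag{8}$$
*For any $\rho_K\to1$ with $0<\rho_K<1$, the asymptotic error (8) is attained by*
$$q(\lambda)=\Big(1-\frac{4\mu\rho_K}{1+\mu^2}\lambda+\rho_K^2\lambda^2\Big)^{\lfloor K/2\rfloor}. \tag{9}$$

*Proof.* With $\alpha=w(\psi)$ and $\mu=\cos\theta$,
$$\frac12\sum_\pm\frac{e^{\pm\mathrm i\theta}+\alpha}{e^{\pm\mathrm i\theta}-\alpha}=\frac{1-\alpha^2}{1-2\mu\alpha+\alpha^2}=\frac{\sqrt{1-\psi^2}}{1-\mu\psi}.$$
So $G(\cdot,\mu)$ is continuous, nonnegative and invariant under conjugation. The average of $D_K(\theta)$ and $D_K(-\theta)$ is the integral of $G$ against the empirical measure of the $\psi_k$. The minimum in (7) exists by compactness; call it $I^*$.

For the lower bound, fix $\varepsilon>0$. Regard any admissible $q$ as a denominator of order $K'=\lceil(1+\varepsilon)K\rceil$ by appending values $\psi_k=0$. This cannot increase the error, and it gives $D_{K'}\ge\varepsilon/(1+\varepsilon)$. Theorem 4 and the arithmetic–harmonic mean inequality yield $\liminf KE_K^*(\gamma)\ge I^*/(1+\varepsilon)$.

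For the upper bound, symmetrize an optimal $\nu$ under conjugation. Approximate it by conjugation-symmetric $K$-point configurations in $|\psi|<\gamma$. For these, $D_K(\theta)=D_K(-\theta)$, and (6) gives $KE_K\to I^*$.

For one jump it remains to maximize $G$. The substitution $v=(\psi-\mu)/(1-\mu\psi)$ preserves the closed unit disk, and
$$\frac{1-\psi^2}{(1-\mu\psi)^2}=\frac{1-v^2}{1-\mu^2}.$$
Hence $G\le\sqrt{2/(1-\mu^2)}$. Equality holds at $v=\pm\mathrm i$, that is, at $\psi=(2\mu\pm\mathrm i(1-\mu^2))/(1+\mu^2)$. This proves (8) and (9). ∎

An FIR filter therefore needs asymptotically $\sqrt{2/(1-\mu^2)}$ times the order to match the best stable low-pass filter. At mid-band with convergence factor $\gamma$, the ratio is $\max_{|\psi|\le\gamma}G(\psi,0)=\sqrt{1+\gamma^2}$. Stability thus rules out the root-exponential rates known from unconstrained rational approximation [18], and leaves a constant gain that grows toward the band edges.

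*Remark 2.* The optimal design (9) concentrates the poles at one conjugate pair determined by the cut-off. Shanks' design with Chebyshev interpolation spreads them along a curve that ignores the cut-off.

## V. Numerical Results

Table I of [1] lists poles for a low-pass response with Laplacian cut-off $0.5$. The numbers below are direct arithmetic on those digits; we ran no new simulations. The table is in the variable of [2], in which the pass band is $[1/2,1]$. We read its complex poles as conjugate pairs.

**Identifying the design.** For $K=3$, Chebyshev interpolation gives
$$P_4=1.0515\lambda+2\lambda^2-0.5812\lambda^3-1.6\lambda^4.$$
The least-squares problem of Remark 1 has solution $(a_1,a_2,a_3)=(-0.052,\,0.471,\,0.075)$. The published poles $-6.666$ and $0.202\pm1.398\,\mathrm i$ give the same three numbers.

**Approach to the limit.** Remark 1 predicts $q_K\to1/(1-\frac34\lambda^2)$. The published poles give:

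| $K$ | $a_1$ | $a_2$ | $\gamma_K$ |
|---|---|---|---|
| 3 | −0.05 | 0.47 | 0.71 |
| 5 | −0.05 | 0.66 | 0.75 |
| 7 | 0.01 | 0.70 | 0.74 |
| limit | 0 | 0.75 | 0.866 |

The low coefficients are already near their limits, while the convergence factor is not.

**Available gain.** For this cut-off, (8) improves on the FIR error by a factor of $1.63$. Poles corresponding to $\psi=z_0(4\pm3\mathrm i)/5$ give an asymptotic factor of $1.47$, at the same limiting convergence factor as Shanks' design.

## VI. Conclusions

Shanks' design is stable because its denominator is a one-sided autocorrelation. For responses with jumps, this also forces its error to agree with the FIR error to leading order. Stable filters can do better, by exactly the amount given in Theorem 6.

Apart from Theorem 1, the analysis is asymptotic in the order. It does not bound transients or rounding errors, which matter when poles nearly coincide. Periodic and centralized implementations have different stability conditions, and the lower bound of Theorem 6 does not apply to them.

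## Appendix

### Proof of Theorem 2

Orders with $\deg P_n<n$ have $q_K=1$ and $F_n(0)=0$. If there are infinitely many, then $F(0)=0$, and they satisfy the claims trivially. We discard them.

Problem (1) is invariant under scaling of $P_n$, and (2) under scaling of $h$. So we may assume $F_n\to F$ and
$$h(z):=\sum_jh_jz^j=\frac{c(z)}{F_n(z)},\qquad c(z)=\Big(\frac{2w(z)}z\Big)^n=\sum_kc_kz^k .$$

**Coefficient estimates.** The function $2w(z)/z$ is the Catalan generating function evaluated at $z^2/4$. Thus $c_k=0$ for odd $k$, and for even $k$,
$$c_k=2^{-k}\frac n{n+k}\binom{n+k}{k/2},\qquad \frac{c_{k-2}}{c_k}=\frac{(n+k)^2-n^2}{(n+k-1)(n+k-2)}.$$
For $2\le k\le n$, the ratio is at most $z_0^2(1+C/n)$. It tends to $z_0^2$ when $n-k$ is bounded.

Let $k_*$ be the largest even integer not exceeding $n$, and set $M=c_{k_*}z_0^{k_*-K}$. Then $c_k\le CMz_0^{K-k}$ for $k\le n$, and $c_k\sim Mz_0^{K-k}$ for even $k$ with $n-k$ bounded. Stirling's formula gives
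$$\lim M^{1/K}=\frac8{3\sqrt3}=\lim\big(c(z_0)z_0^{-K}\big)^{1/K}. \tag{10}$$

Choose $z_1\in(z_0,1)$ so that $F$ has no further zeros in $|z|\le z_1$. For large $n$, Hurwitz's theorem gives exactly $s$ zeros of $F_n$ there. Let $Z_n$ be the monic polynomial with these zeros. Then $g_n=Z_n/F_n$ converges uniformly on this disk to a zero-free function $g$, and its coefficients satisfy $|g_{n,m}|\le Cz_1^{-m}$.

Write $Z_nh=cg_n=\sum d_kz^k$. Dominated convergence in $d_k=\sum_mg_{n,m}c_{k-m}$ gives
$$|d_{K-j}|\le CMz_0^j\quad(-1\le j\le K),\qquad \frac{d_{K-j}}M\to Az_0^j+B(-z_0)^j, \tag{11}$$
where $A=g(z_0)/2$ and $B=(-1)^Kg(-z_0)/2$ are nonzero.

**Part (i).** Put $u_j=h_{K-j}$, with $u_j=0$ for $j>K$, so that $r_k=\sum_{j\ge0}u_ju_{j+k}$. Define
$$U=\sum_{j=0}^Ku_j\lambda^j,\qquad U^0=\sum_{j=0}^Kd_{K-j}\lambda^j,\qquad Z_n^*=\lambda^sZ_n(1/\lambda).$$
Comparing coefficients in $Z_nh=cg_n$ gives
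$$Z_n^*U=\lambda^sU^0+R,\qquad\deg R<s. \tag{12}$$
Let $N$ be the maximum of $M$ and the moduli of the coefficients of $R$. The two terms on the right of (12) occupy different powers of $\lambda$, so they cannot cancel. By (11), along a subsequence their sum divided by $N$ has a nonzero locally uniform limit in $|\lambda|<1/z_0$. The limit of $Z_n^*$ has no zeros there. Hence $U/N$ also has a nonzero limit.

Cauchy's estimate gives $|u_j|/N\le C_\rho\rho^j$ for each $\rho\in(z_0,1)$. It follows that $r_k/N^2$ converges and is $O(\rho^k)$, and that $r_0/N^2$ has a positive limit. So $q_K$ converges locally uniformly in $|\lambda|<1/z_0$.

By Theorem 1, the limit has real part at least $1/2$ on the closed unit disk. It is therefore zero-free on a larger closed disk, and so is $q_K$ for large $K$. Every subsequence has a further subsequence of this kind, which proves (i).

**Part (ii), the limit.** Now $u_j=d_{K-j}$. Summing geometric series in (11),
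$$\frac{r_k}{M^2}\to\begin{cases}4z_0^k\,(A^2+B^2+2AB/7),&k\text{ even},\\ 4z_0^k\,(A^2-B^2),&k\text{ odd}.\end{cases}$$
Also $|a_k|\le Cz_0^k$. Since $B/A=t$, this proves (4). For $e_m=h_m/r_0$ we obtain
$$|e_m|\le Cz_0^{K-m}/M,\qquad \lim M(e_K,e_{K-1})\ne(0,0). \tag{13}$$

**Part (ii), the curve.** Let $V(\lambda)=\log\big(\frac{3\sqrt3}4|\lambda^2w(1/\lambda)|\big)$. On $|\lambda|=1/z_0$ we have $V\le0$, with equality at $\pm1/z_0$. Outside this circle,
$$\frac{\partial V}{\partial\log|\lambda|}=2-\operatorname{Re}(1-\lambda^{-2})^{-1/2}>0.$$
So $\Gamma$ is a star-shaped Jordan curve, and $V$ is the Green function of its exterior. Let $V^+$ equal $V$ outside $\Gamma$ and zero elsewhere.

By (3), $q_K(\lambda)=\sum_{m=0}^Ke_m\lambda^m\sum_{k\le m}h_k\lambda^{-k}$. For $|\lambda|>1/z_0$, write the inner sum as $h(1/\lambda)$ minus its tail. Cauchy's estimate $|h_k|\le Cc(z_0)z_0^{-k}$ and (13) give
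$$|q_K(\lambda)|\le\frac{CK}M\Big(|\lambda^Kc(1/\lambda)|+\frac{c(z_0)z_0^{-K}}{1-1/(z_0|\lambda|)}\Big).$$
For all $\lambda$ we also have $|q_K|\le CK\max(1,z_0|\lambda|)^K$. By (10), the subharmonic functions $v_K=K^{-1}\log|q_K|$ satisfy $\limsup v_K\le V^+$. They are locally uniformly bounded above, and $v_K(0)=0$.

Such a sequence is precompact in $L^1_{\rm loc}$. Along a convergent subsequence the limit $v$ is subharmonic, and $\limsup v_K\le v$ with equality almost everywhere. Moreover, $\limsup\sup_X(v_K-f)\le\sup_X(v-f)$ for compact $X$ and continuous $f$ [19, Theorem 4.1.9]. Hence $v\le V^+$ and $v(0)=0$. The maximum principle gives $v=0$ inside $\Gamma$.

Suppose $v\not\equiv V$ outside $\Gamma$. The maximum principle then gives $v<V$ throughout the exterior. On a fixed large circle we therefore have $v_K\le V-\delta$ for some $\delta>0$ and all large $K$. Apply Cauchy's estimate on that circle to
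$$\frac{q_K(\lambda)}{(2\lambda^2w(1/\lambda))^K}=a_K+a_{K-1}\lambda^{-1}+O(\lambda^{-2}).$$
It yields $|a_K|+|a_{K-1}|\le C(3\sqrt3/8)^Ke^{-\delta K}$.

On the other hand, $a_K=e_Kh_0$ and $a_{K-1}=e_{K-1}h_0+e_Kh_1$, where $h_0\to g(0)\ne0$ and $h_1\to g'(0)$. By (13), $M(|a_K|+|a_{K-1}|)$ stays away from zero. This contradicts (10).

Thus $v_K\to V^+$ in $L^1_{\rm loc}$. Taking Laplacians shows that the zeros of $q_K$ converge in distribution to the equilibrium measure of $\Gamma$, whose support is all of $\Gamma$. In particular, some zeros tend to $1/z_0$. By (4) and Hurwitz's theorem, the only limit of zeros in $|\lambda|<1/z_0$ is $-1/\beta$, present exactly when $|\beta|>z_0$. This gives the limit of $\gamma_K$.

**Part (iii).** Here $Z_n=z-\xi_n$, with $\xi_n$ real and nonzero and $\xi_n\to\xi$. In (12), $R=h_K$. Put $\sigma_m=\sum_{k\le m}c_k\xi_n^k$, a sum of nonnegative terms. From $h=cg_n/(z-\xi_n)$,
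$$h_K=-\xi_n^{-K-1}\sum_{m=0}^Kg_{n,m}\xi_n^m\sigma_{K-m}.$$
For even $k$ with $K-k$ bounded, the ratio $c_{k-2}\xi_n^{k-2}/(c_k\xi_n^k)$ has lower limit at least one, because $|\xi|\le z_0$. Each of the last few terms of $\sigma_K$ is thus preceded by arbitrarily many terms that are asymptotically at least as large. Consequently $\sigma_{K-m}/\sigma_K\to1$ for fixed $m$, and $\sigma_K/(M|\xi_n|^K)\to\infty$.

Dominated convergence gives $|h_K|\sim|g(\xi)||\xi_n|^{-K-1}\sigma_K$, so $|h_K|/M\to\infty$. By (12), $U/h_K\to1/(1-\xi\lambda)$. As in part (i), $a_k\to\xi^k$ and $q_K\to1/(1-\xi\lambda)$. This limit has no zeros, so $\limsup\gamma_K\le z_0$. ∎

### Proof of Remark 1

The error vector now has an additional entry $e_{-1}$, the coefficient of $\lambda^K$. Since $\deg p\le K-1$, we have $p/P_n=O(\lambda^{-2})$. So (3) also holds for $k=-1$, with $a_{-1}=0$. By a dimension count, this is the only restriction on $e$.

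We therefore minimize $\|e\|$ subject to $a_{-1}=0$ and $a_0=1$, where $a_k=\sum_{m=0}^{K+1}e_{K-m}u_{m+k}$. The minimizer $(e_{K-m})_m$ is a combination of $(u_{m-1})_m$ and $(u_m)_m$. By (11), these two vectors divided by $M$ converge in $\ell^2$. Their limits form a basis of the span of $(z_0^m)_m$ and $((-z_0)^m)_m$, because $AB\ne0$.

Hence $(Me_{K-m})_m$ is dominated by $Cz_0^m$ and tends to a nonzero element of that span. This gives (13) and $|a_k|\le Cz_0^k$. For $k\ge-1$, the limit of $a_k$ is a combination of $(\pm z_0)^k$ that vanishes at $k=-1$ and equals one at $k=0$. So $q_K\to1/(1-z_0^2\lambda^2)$. The argument for the curve is unchanged. ∎

### Proof of Theorem 3

**Regression.** Let $L_k$ be the Legendre polynomials, and take $J_\ell=H^*(\mu_\ell-)-H^*(\mu_\ell+)$. The indicator of $[-1,\mu]$ has Legendre coefficients $\frac12(L_{k+1}(\mu)-L_{k-1}(\mu))$ for $k\ge1$. A continuous piecewise $C^1$ function has coefficients $o(k^{-1/2})$, by integration by parts and Bessel's inequality. Laplace's formula [20] states that, for fixed $\theta\in(0,\pi)$,
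$$L_k(\cos\theta)=\sqrt{\frac2{\pi k\sin\theta}}\cos\Big((k+\tfrac12)\theta-\frac\pi4\Big)+O(k^{-3/2}).$$
So the coefficients of $H^*$ are
$$f_k=-\sqrt{\frac2{\pi k}}\Big(\sum_\ell J_\ell\sqrt{\sin\theta_\ell}\,\sin\big((k+\tfrac12)\theta_\ell-\tfrac\pi4\big)+o(1)\Big).$$

We also use the classical identity [20]
$$w^kL_k(1/z)=4^{-k}\sum_{m=0}^k\binom{2m}m\binom{2k-2m}{k-m}w^{2m},\qquad w=w(z).$$
It shows that $\sqrt{\pi k}\,w^kL_k(1/z)\to(1-w^2)^{-1/2}$ locally uniformly.

Every sequence of orders has a subsequence of fixed parity on which $(n+\frac12)\theta_\ell-\frac\pi4\to\omega_\ell$ modulo $2\pi$ for each $\ell$. In
$$nF_n=\sum_{j=0}^nw^j\cdot nf_{n-j}\,w^{n-j}L_{n-j}(1/z),$$
the $j$-th term is at most $C(j+1)|w|^j$ on compact sets. Summing the termwise limits gives, up to a constant factor, the profile
$$F=\frac1{\sqrt{1-w^2}}\sum_\ell J_\ell\sqrt{\sin\theta_\ell}\;\frac{\sin\omega_\ell-w\sin(\omega_\ell+\theta_\ell)}{1-2\mu_\ell w+w^2}.$$
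As a rational function of $w$, the $\ell$-th summand has poles at $e^{\pm\mathrm i\theta_\ell}$, and these are distinct for distinct $\ell$. So $F\not\equiv0$, and Theorems 1 and 2(i) give (i).

If $S=1$, then $F$ has at most one zero, since $w$ is injective. Theorem 2 and (5) give $\limsup\gamma_K\le7/8$.

If $\theta_1/\pi$ is irrational, every $\omega_1$ occurs along odd $K$. Hence $y=\sin(\omega_1+\theta_1)/\sin\omega_1$ takes every real value. For $|y|<\sqrt3$ we have $s=0$, and $t$ is a fixed negative multiple of $(\sqrt3-y)/(\sqrt3+y)$. Some $y$ therefore gives $t=-7+4\sqrt3$, which proves (ii).

**Interpolation.** Let $m$ of the $n+1$ nodes exceed $\mu=\cos\theta$, and put $\vartheta=m\pi/(n+1)$, so that $\vartheta\to\theta$. Summing cosines gives the Chebyshev coefficients
$$f_k=-\frac{\sin k\vartheta}{(n+1)\sin\frac{k\pi}{2(n+1)}},\qquad1\le k\le n,$$
and $|f_0|\le1$. Thus $(-1)^m(n+1)f_{n-j}$ tends to $\sin(j+1)\theta$ and has modulus at most $j+2$. Since $2w^nT_k(1/z)=w^{n-k}+w^{n+k}$, the profile is
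$$\sum_{j\ge0}w^j\sin(j+1)\theta=\frac{\sin\theta}{(1+w^2)(1-\mu z)}.$$
It has no zeros, and $t=(-1)^K(1+\mu z_0)/(1-\mu z_0)$. Substitution in (4) gives (iii). ∎

### Proof of Theorem 4

The $\alpha_k$ lie in a fixed compact set that meets the unit circle only at $\pm1$. So each $D_K(\pm\theta_\ell)$ is comparable to $K^{-1}\sum_k(1-|\alpha_k|^2)$, and is bounded above and away from zero. It suffices to treat subsequences on which these densities converge. For $\zeta=e^{\pm\mathrm i\theta_\ell}$, call the limit $D_\zeta$. Let $I$ be the limit of $K$ times the right side of (6).

**Passing to the circle.** Put $z=e^{\mathrm i\theta}$ and $f(z)=H^*(\cos\theta)$, and work in $L^2(d\theta)$. Let $\Pi$ be the orthogonal projection onto the Hardy space $H^2$.

Let $W$ consist of the Laurent polynomials with powers $z^{-K},\dots,z^K$, divided by $\prod_k(1-\alpha_kz)(1-\alpha_k/z)$. This product is a constant multiple of $q_K(\cos\theta)$. Hence $E_K(q_K)$ is the minimum of $\frac12\int|f-r|^2|\sin\theta|\,d\theta$ over those $r\in W$ that are even in $\theta$. Define
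$$b(z)=z\prod_k\frac{z-\alpha_k}{1-\bar\alpha_kz},\qquad\tilde b(z)=\overline{b(\bar z)}.$$
For $r\in W$, both $rb$ and $\bar r\tilde b$ extend analytically to the disk and vanish at zero. Since $\dim W=2K+1$, a codimension count gives
$$W^\perp=\tilde bH^2\oplus\overline{bH^2}.$$
Let $\eta=\Pi(\bar bf)$. Reflection in $\theta$ fixes $f$ and exchanges the two summands. So the projection of $f$ onto $W^\perp$ is the even function $e=e_++e_-$, where $e_-=\overline{b\eta}$ and $e_+(z)=e_-(\bar z)$.

**The residual concentrates at the jumps.** The identity
$$1-\Big|\frac{z-\alpha}{1-\bar\alpha z}\Big|^2=\frac{(1-|\alpha|^2)(1-|z|^2)}{|1-\bar\alpha z|^2}$$
gives, for some $\kappa>0$ and all large $K$,
$$|b(z)|\le|z|e^{-\kappa K(1-|z|)}\qquad(|z|\le1). \tag{14}$$
Write $f=f_0+\sum_\zeta J_\zeta\chi(z/\zeta)$. Here $\chi=\sum_{k\ne0}z^k/(2\pi\mathrm ik)$ is the unit sawtooth, $|J_\zeta|=|J_\ell|$, and $f_0$ is continuous and piecewise $C^1$.

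The part of $f_0$ with frequencies above $\delta K$ has norm $O(1/K)$. For $0\le k\le\delta K$, Cauchy's estimate on $|z|=1/2$ and (14) give $\|\Pi(\bar bz^k)\|\le C2^ke^{-\kappa K/2}$. Negative frequencies contribute nothing. Fixing $\delta$ small, we get $\|\Pi(\bar bf_0)\|=O(1/K)$.

For the sawtooth terms, use
$$\Pi\chi=\frac1{2\pi\mathrm i}\int_0^1\Big(\frac1{1-tz}-1\Big)\frac{dt}t,\qquad \Pi\frac{\bar b}{1-\bar az}=\frac{\overline{b(a)}}{1-\bar az}\quad(|a|<1).$$
Since $b(0)=0$, these give
$$\eta_\zeta:=\Pi\big(\bar b\,\chi(\cdot/\zeta)\big)=\frac1{2\pi\mathrm i}\int_0^1\frac{\overline{b(t\zeta)}}{1-t\bar\zeta z}\,\frac{dt}t,$$
$$\|\eta_\zeta\|^2=\frac1{2\pi}\int_0^1\!\!\int_0^1\frac{\overline{b(t\zeta)}\,b(t'\zeta)}{tt'(1-tt')}\,dt\,dt'.$$
We have $\zeta b'(\zeta)/b(\zeta)=1+KD_K(\arg\zeta)$, and $(\log b)''=O(K)$ in a fixed neighborhood of $\zeta$. With $t=1-x/K$, it follows that $b(t\zeta)/b(\zeta)\to e^{-D_\zeta x}$. The bounds (14) and $1-tt'\ge(x+x')/(2K)$ justify dominated convergence:
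$$K\|\eta_\zeta\|^2\to\frac1{2\pi}\int_0^\infty\!\!\int_0^\infty\frac{e^{-D_\zeta(x+x')}}{x+x'}\,dx\,dx'=\frac1{2\pi D_\zeta}.$$
Outside any fixed neighborhood of $\zeta$, (14) gives $\eta_\zeta=O(1/K)$. Therefore, weakly as measures,
$$K|e_-|^2d\theta\to\sum_\zeta\frac{J_\zeta^2}{2\pi D_\zeta}\delta_\zeta,\qquad K|e_+|^2d\theta\to\sum_\zeta\frac{J_\zeta^2}{2\pi D_{\bar\zeta}}\delta_\zeta. \tag{15}$$
The cross term $Ke_+\overline{e_-}$ is $b\tilde b$ times a function of bounded $H^1$ norm. By (14), each of its Fourier coefficients tends to zero. So it tends weakly to zero as a measure.

**Restoring the weight.** The choice $r=f-e$ and (15) give $\limsup KE_K(q_K)\le I$.

For the reverse inequality, fix a polynomial $m(z)$ with $m(\pm1)=0$ and $m(\zeta)=|\operatorname{Im}\zeta|$ at every jump. Then $\phi=me_++\bar me_-$ lies in $W^\perp$. The functions $|m|^2/|\sin\theta|$ and $m^2/|\sin\theta|$ are continuous, so (15) and the vanishing cross term give
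$$K\langle e,\phi\rangle\to2I,\qquad K\int\frac{|\phi|^2}{|\sin\theta|}\,d\theta\to2I.$$
For every $r\in W$ we have $\langle f-r,\phi\rangle=\langle e,\phi\rangle$. By Cauchy–Schwarz,
$$\frac K2\int|f-r|^2|\sin\theta|\,d\theta\ge\frac{|K\langle e,\phi\rangle|^2}{2K\int|\phi|^2/|\sin\theta|\,d\theta}.$$
The right side does not depend on $r$ and tends to $I$. ∎
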